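# How Many Bits Does Cooperation Need? Multi-Agent Reinforcement Learning with General Function Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the trade-off between regret and communication in cooperative multi-agent reinforcement learning (MARL) for an arbitrary function class. Suppose that $M$ agents play $K$ episodes each and send $b$ bits each on average. Let $\psi(b)$ be the smallest fraction of variance that $b$ principal components explain, over all distributions on the class and on its inputs. We prove that the minimax group regret is
$$M\sqrt{K/S},\qquad S=\min\big\{M,\ \max\{1,\ Mb/K,\ M\psi(b)\}\big\},$$
up to factors polynomial in the horizon, the eluder dimension and logarithms. Both bounds hold class by class. It follows that the usual conditions for sample-efficient learning do not permit communication-efficient learning. For a family of small ReLU networks with polylogarithmic eluder dimension, linear speedup requires $\widetilde\Omega(K)$ bits per agent, and no protocol improves on forwarding raw transitions by more than logarithmic factors. In contrast, polylogarithmically many bits suffice for generalized linear classes and for every convex class of small eluder dimension.

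## 1 Introduction

Agents that face the same Markov decision process (MDP) can learn faster together. Alone, $M$ agents incur group regret of order $M\sqrt K$ in $K$ episodes. With pooled data they incur $\sqrt{MK}$, which is called linear speedup. A basic question in cooperative MARL is how much communication this speedup needs.

For linear MDPs, very little is needed. Logarithmically many synchronization rounds are enough [7, 14], also with randomized exploration [9]. Liang, Zhang and Xue [13] show that the number of transmitted scalars can be logarithmic in $K$ as well.

Practical agents use nonlinear function classes. Hsu, Wang, Pajic and Xu [9] designed CoopTS-PHE and CoopTS-LMC to run with such classes, but their agents then forward every transition to the server. They also tested a federated variant that averages network weights, and they left open whether the cost can be reduced for general function classes. Counting rounds does not answer this, since one round can carry an entire dataset.

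There are reasons to expect a positive answer. A member of a class $\mathcal F$ takes only $\log|\mathcal F|$ bits to name. If the eluder dimension is small, a polylogarithmic subsample also suffices to compute exploration bonuses [11, 20]. We show that the answer is nevertheless negative, and we identify the quantity that decides it.

**Our contributions** are the following.

- We introduce the *explained variance* $\psi(b)$ of a function class and design an algorithm, Coop-PCA, in which agents report residuals along a few principal components of the surviving hypotheses. For every class it attains the speedup $S$ in the abstract (Theorem 4.1).
- We prove a matching lower bound for every class (Theorem 4.2). It allows any exploration strategy, unlimited computation, any number of rounds and event-triggered messages.
- We answer the question of [9] negatively. For a class with polylogarithmic eluder dimension and log-size, the minimax regret with $B$ bits in total is $\widetilde\Theta\big(MK/\sqrt{K+\min\{B,MK\}}\big)$ (Theorem 4.5). The lower bound also applies to weight averaging.
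- We determine when polylogarithmic communication gives linear speedup (Remark 4.4). Generalized linear classes and convex classes of small eluder dimension meet the criterion (Proposition 4.7).

**Table 1.** Dependence on $M$ and $K$, for $M\le K$ and $b\le K$. Horizon, dimension and logarithmic factors are omitted from the regret.

| Class | Method | Regret | Communication per agent |
|---|---|---|---|
| linear | Coop-LSVI [7], CoopTS [9] | $\sqrt{MK}$ | rounds logarithmic in $K$ |
| linear | Fed-LSVI [13] | $\sqrt{MK}$ | scalars logarithmic in $K$ |
| general | CoopTS [9] | no guarantee | all transitions |
| general | **Coop-PCA** | $M\sqrt{K/S}$ | $\widetilde O(b)$ bits |
| general | **lower bound** | $M\sqrt{K/S}$ | $b$ bits |

## 2 Preliminary

**Parallel MDPs.** The agents act in independent copies of one MDP with horizon $H$, finite state-action space $\mathcal X=\mathcal S\times\mathcal A$, kernels $\mathbb P_h$ and rewards $r_h\in[0,1/H]$. To obtain the scale of [9], multiply all regrets by $H$. Initial states are drawn independently from a fixed distribution. Let $K\ge2$ and $T=MK$. The group regret is
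$$\operatorname{Regret}(K)=\mathbb E\sum_{m=1}^M\sum_{k=1}^K\big[V_1^*(s^k_{m,1})-V_1^{\pi_m^k}(s^k_{m,1})\big].$$

**Communication.** Agents post bits on a board that everyone can read. They may post at any step, and the sender and time of each bit are visible for free. We count the total number of posted bits. Equivalently, uploads to a server are charged and its broadcasts are free.

**Function classes.** The agents know finite classes $\mathcal F_h$ of functions $\mathcal X\to[0,(H-h+1)/H]$, with $\mathcal F_{H+1}=\{0\}$.

**Assumption 2.1 (Completeness).** For every $h$ and nonempty $\mathcal V\subseteq\mathcal F_{h+1}$, let $V(s)=\max_a\max_{f\in\mathcal V}f(s,a)$. Then some $f^*\in\mathcal F_h$ satisfies $\|f^*-r_h-\mathbb P_hV\|_\infty\le T^{-2}$.

The works [10, 11, 20] assume a class that contains the backup of every bounded $V$. A $T^{-2}$-net of such a class satisfies Assumption 2.1.

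For a finite measure $\mu$, write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. For a class $\mathcal G$ of $[0,1]$-valued functions, let
$$\sigma_\mu(x)=\sup_{g,g'\in\mathcal G}\frac{(g(x)-g'(x))^2}{\|g-g'\|_\mu^2+1},\qquad d(\mathcal G)=\max\Big\{1,\ \sup_{x_1,\dots,x_T}\sum_{i=1}^T\sigma_{\delta_{x_1}+\dots+\delta_{x_{i-1}}}(x_i)\Big\}.$$
This is the unweighted generalized eluder dimension [2]. Up to logarithms it is at most the eluder dimension of [15]; see [11].

For a positive semidefinite operator $A$, let $\Lambda_b(A)$ be the sum of its $b$ largest eigenvalues.

**Definition 2.2 (Explained variance).** For distributions $\mu$ on inputs and $\nu$ on $\mathcal G$, let $\bar g=\mathbb E_\nu g$. Let $\operatorname{Cov}_{\mu,\nu}=\mathbb E_\nu[(g-\bar g)\otimes(g-\bar g)]$, an operator on $L^2(\mu)$. For an integer $b\ge1$ define
$$\psi_{\mathcal G}(b)=\min\Big\{1,\ \inf_{\mu,\nu}\frac{\Lambda_b(\operatorname{Cov}_{\mu,\nu})+1/T}{\operatorname{tr}\operatorname{Cov}_{\mu,\nu}}\Big\},\qquad \Psi_{\mathcal G}(b)=\min\Big\{1,\ \max\Big\{\psi_{\mathcal G}(b),\frac bK,\frac1M\Big\}\Big\}.$$

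The term $1/T$ discards structure too fine to detect with $T$ samples. The speedup in the abstract is $S=M\Psi$. By rescaling, every measure $\mu$ of mass at most one satisfies
$$\Lambda_b(\operatorname{Cov}_{\mu,\nu})\ge\psi_{\mathcal G}(b)\operatorname{tr}\operatorname{Cov}_{\mu,\nu}-1/T.\tag{1}$$
Both $\psi(b)/b$ and $\Psi(b)/b$ are nonincreasing in $b$.

**Conventions.** The letters $c,C$ denote absolute constants. Let $|\mathcal F|=\max_h|\mathcal F_h|$ and $\iota=\lceil C_0\log(HT|\mathcal X||\mathcal F|)\rceil$ for a large constant $C_0$. "With high probability" (w.h.p.) means with failure probability at most $(T\iota)^{-4}$. Each such claim is a union bound over $(T|\mathcal X||\mathcal F|)^C$ events of probability $Ce^{-c\iota}$, so it holds once $C_0$ is large.

## 3 Algorithm Design

Fix $b$. In this section, $\psi$ and $\Psi$ are the minima over $h$ of $\psi_{\mathcal F_h}(b)$ and $\Psi_{\mathcal F_h}(b)$, and $d=\max_hd(\mathcal F_h)$. Let $\beta=C_1\iota/\Psi$ for a large constant $C_1$.

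### 3.1 Unified Algorithm Framework

The outer loop is optimistic value iteration. It stores past policies $\pi_i$ with lengths $n_i$ and replays them whenever it needs fresh data.

Let $n=\sum_in_i$. A *batch* at step $h$ consists of $n/M$ episodes per agent. Each episode runs $\pi_i$ with probability $n_i/n$. It yields an input $x=(s_h,a_h)$ and a Bernoulli label $y$ with mean $r_h+V_{h+1}(s_{h+1})$. We write $\mu$ for the law of $x$.

> **Algorithm 1: Coop-PCA.** For epochs $t=1,2,\dots$, until the episodes run out:
>
> 1. Set $n=\sum_{i<t}n_i$ and $V_{H+1}=0$.
> 2. For $h=H,\dots,1$, obtain $\mathcal V_h\subseteq\mathcal F_h$ by distributed regression on batches (Section 3.2). If $n=0$, take $\mathcal V_h=\mathcal F_h$. Set $Q_h=\max_{f\in\mathcal V_h}f$, $V_h=\max_aQ_h(\cdot,a)$ and $w_h=Q_h-\min_{f\in\mathcal V_h}f$.
> 3. Let $\pi_t$ be greedy for $Q$.
> 4. For $n'=M,2M,4M,\dots$, run $\pi_t$ for $n'$ episodes in total. Each agent posts its sum of the widths $w_h(s_h,a_h)$, to precision $1/M$. Stop at the first trial whose total is at least $4H\sqrt{\beta n'}$, and set $n_t=n'$.

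### 3.2 Distributed Regression Strategies

The regression step must return a set that contains the regression function $f^*$ and has squared $\mu$-diameter at most $\beta/n$. We use one strategy for each term of $\Psi$. *Least-squares elimination* on a sample means deleting every function whose total squared loss exceeds the minimum by more than $\iota$.

**No communication.** If $\Psi\le2\cdot10^6/M$, each agent runs Algorithm 1 alone. It uses least-squares elimination on its own batch and sets $\beta=C_1\iota$.

**Subsampling.** Otherwise, if $\Psi=\min\{1,b/K\}$, each sample of one batch is posted with probability $\Psi$. Least-squares elimination is applied to the posted samples.

**Principal components.** In the remaining case $\Psi=\psi$, $b<K$ and $J:=\lceil10^6/\psi\rceil\le M$. We shrink a set $\mathcal V$ one scale at a time. At the start of a scale, $\mathcal V$ has $\mu$-diameter at most $\Delta$. We fix any $f_0\in\mathcal V$ and set
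$$F(x)=\max_{f,g\in\mathcal V}|f(x)-g(x)|,\qquad\lambda=\frac{\psi\Delta^2}{10^6\,b},\qquad\tau=\frac{n\lambda}{\iota},\qquad q(x)=\min\Big\{1,\frac{F(x)^2}\tau\Big\}.$$
To *sketch* a batch, the agents post each sample $(x,y)$ with probability $q(x)$. This defines the public measure $\tilde\mu=\frac1n\sum_{\text{posted}}\delta_x/q(x)$. An input is *heavy* if $q(x)=1$ and *light* otherwise. We write $\mu_0$ and $\tilde\mu_0$ for the restrictions to light inputs.

> **Algorithm 2: Regression.** Start with $\mathcal V=\mathcal F_h$ and $\Delta=1$. While $\Delta^2\ge\beta/n$:
>
> 1. Sketch a batch. For this scale, call $f,g$ *far* if $\|f-g\|_{\tilde\mu}>\Delta/8$.
> 2. While every member of $\mathcal V$ is far from at least half of $\mathcal V$, run Split$(\mathcal V,\mathcal V)$.
> 3. Pick $f_1\in\mathcal V$ that is far from less than half of $\mathcal V$. Let $P$ be the members within $\tilde\mu$-distance $\Delta/8$ of $f_1$, and $R$ those at distance more than $\Delta/4$. Run Split$(P,R)$ until one of these sets is empty.
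> 4. If $R$ is empty, set $\Delta\leftarrow3\Delta/4$ and start a new scale. Otherwise return to step 2.

Split deletes functions from $\mathcal V$, and hence from $P$ and $R$. Give $\Omega=P\times R$ the uniform distribution. For $\omega=(f,g)$ let $z_\omega=f-g$. Define $\Phi(x)=(z_\omega(x))_{\omega\in\Omega}\in L^2(\Omega)$.

The top $b$ principal components may carry information about only a few pairs. Split therefore peels off pairs that are already well served, and it gives different components to different groups of agents.

> **Algorithm 3: Split$(P,R)$.**
>
> 1. Sketch a fresh batch and form $\tilde G=\int\Phi\otimes\Phi\,d\tilde\mu_0$. Mark the functions that least-squares elimination on its heavy samples would delete.
> 2. Let $W_1=\Omega$. For $j=1,\dots,J$, take the top $b$ orthonormal eigenpairs $(a_{ji},e_{ji})$ of $1_{W_j}\tilde G1_{W_j}$ and keep those with $a_{ji}\ge\lambda$. Set
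> $$\gamma_j(\omega)=\sum_ia_{ji}e_{ji}(\omega)^2,\qquad W_{j+1}=\Big\{\omega:\sum_{l\le j}\gamma_l(\omega)<\Delta^2\Big\},$$
> $$v_{ji}(x)=\langle e_{ji},\Phi(x)\rangle\,1\{x\text{ light}\},\qquad u_{\omega j}=\sum_ie_{ji}(\omega)\,v_{ji}.$$
> 3. Form $J$ groups of $\lfloor M/J\rfloor$ agents and sketch a fresh batch, obtaining $\tilde\mu'$. Each agent in group $j$ also posts its sample means of $v_{ji}(x)(y-f_0(x))$, using $\iota$ bits for each. With $\bar v_{ji}$ the group averages, compute for all $\omega\in\Omega$ and $f\in\mathcal V$
> $$\sum_{j,i}e_{ji}(\omega)\bar v_{ji}-\Big\langle\sum_ju_{\omega j},\,f-f_0\Big\rangle_{\tilde\mu'}.$$
> Repeat this step $\iota$ times, and let $\hat\theta(\omega,f)$ be the median.
> 4. Delete the marked functions and every $f$ with $\max_\omega|\hat\theta(\omega,f)|>\Delta^2/8$.

If the bit budget of Theorem 4.1 would be exceeded, or $\mathcal V$ becomes empty, the agents stop posting and act arbitrarily.

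## 4 Theoretical Analysis

### 4.1 The Trade-off for an Arbitrary Class

We begin with the guarantee for Coop-PCA.

**Theorem 4.1 (Upper bound).** Under Assumption 2.1, for every $b\ge1$, Coop-PCA posts at most $Cd^2H^2\iota^8Mb$ bits and satisfies
$$\operatorname{Regret}(K)\le Cd^2H^4\iota^7\Big(\sqrt{MK/\Psi(b)}+M\Big).$$

A class may have complicated geometry and still define a trivial control problem, for example if one action is always best. A class-by-class lower bound must therefore be allowed to place the class in a decision problem.

Let $\mathcal G\subseteq[0,1]^{\mathcal Z}$, with $\mathcal G$ and $\mathcal Z$ finite. A *copy* of $\mathcal G$ is a class
$$\big\{x\mapsto c_0(x)+\alpha\,1\{x\in\mathcal X'\}\,g(\chi(x)):g\in\mathcal G\big\},$$
where the offset $c_0$, the scale $\alpha\in[0,1]$, the set $\mathcal X'\subseteq\mathcal X$ and the map $\chi:\mathcal X'\to\mathcal Z$ are known. By the definitions, passing to a copy does not increase the size or $d$, and does not decrease $\psi$. In the next two statements, $d$, $\Psi$ and the class size in $\iota$ refer to $\mathcal G$.

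**Theorem 4.2 (Lower bound).** Suppose that two members of $\mathcal G$ differ by at least $1/2$ at some input. For all $M,K,b$ and $H\ge2$, there is a family of two-action MDPs with $|\mathcal Z|+2$ states that satisfy Assumption 2.1 with common copies of $\mathcal G$, such that the following holds. Every algorithm that posts at most $Mb$ bits has, on some member of the family,
$$\operatorname{Regret}(K)\ge\frac c{d^2\iota^7}\sqrt{MK/\Psi(b)}.$$

Fix state and action spaces at least as large as those in Theorem 4.2. Let $\mathfrak R(b)$ be the minimax regret with $Mb$ bits under Assumption 2.1, for the worst choice of copies $\mathcal F_h$ of $\mathcal G$.

**Corollary 4.3 (Characterization).** Let $\mathcal G$ be as in Theorem 4.2. If $H\ge2$, $M\le K$ and $b\ge Cd^2H^2\iota^8$, then
$$\frac c{d^2\iota^7}\ \le\ \frac{\mathfrak R(b)}{\sqrt{MK/\Psi(b)}}\ \le\ Cd^3H^5\iota^{11}.$$

*Proof.* The lower bound is Theorem 4.2. For the upper bound, apply Theorem 4.1 with $b'=\lfloor b/(Cd^2H^2\iota^8)\rfloor$. Then use $\Psi(b')\ge(b'/b)\Psi(b)$ and $M\le\sqrt{MK}$. ∎

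**Remark 4.4.** Suppose that $d,H,\iota$ are polylogarithmic in $K$ and that $K^c\le M\le K$. Since $\psi(1)\le\psi(b)\le b\psi(1)$, regret $\widetilde O(\sqrt{MK})$ is attainable with polylogarithmically many bits per agent if and only if $1/\psi(1)$ is polylogarithmic. This number is the largest regularized effective rank of a covariance operator on the class.

### 4.2 Consequences for Specific Classes

The eluder dimension does not control $\psi$. Let $p=\lfloor\log_2K\rfloor+1$. Consider two-step MDPs whose initial state $x$ is uniform on $\{0,1\}^p\setminus\{0\}$. Action 1 leads to a rewarding state with probability $\frac12+\epsilon(-1)^{\theta\cdot x}$, where $\theta\in\{0,1\}^p$ is unknown. Action 2 leads there with probability $\frac12$.

**Theorem 4.5 (Raw transitions cannot be compressed).** The action-value class of this family has at most $2K$ members and $d=O(\log^3T)$. For a suitable $\epsilon$, every algorithm that posts at most $Mb$ bits has, for some $\theta$,
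$$\operatorname{Regret}(K)\ge\frac c{\log^2T}\cdot\frac{MK}{\sqrt{K+M\min\{b,K\}}}.$$
For $M\le K$ and $b\ge C\log^{14}T$, the first two strategies of Section 3.2 attain this rate up to logarithmic factors, for every $\epsilon$.

**Remark 4.6.** On this family, $K$ bits in total are no better than silence, up to logarithms, and linear speedup needs $\widetilde\Omega(MK)$ bits. The value of action 1 is a piecewise linear function of the integer $\theta\cdot x$, so it is a one-hidden-layer network with $p$ ReLU units. Any scheme that uploads $N_w$ weights of logarithmic precision in each of $N_r$ rounds has speedup $\widetilde O(1+MN_rN_w/K)$ here. This includes the weight averaging of [9]. Appendix E shows that the eluder dimension stays polylogarithmic when the class is closed under all backups, as [10, 20] require.

**Proposition 4.7 (Compressible classes).**

(a) Let $\mathcal G$ consist of functions $x\mapsto\ell(\phi(x)^\top w)$, where $\phi(x)\in\mathbb R^p$ and the fixed link $\ell$ has slopes in $[\kappa_1,\kappa_2]$ with $\kappa_1>0$. Then $\psi_{\mathcal G}(p)\ge(\kappa_1/\kappa_2)^2$.

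(b) If the convex hull of $\mathcal G$ has generalized eluder dimension $\bar d$, then $\psi_{\mathcal G}(1)\ge c/(\bar d^{\,3}\iota^7)$.

In both cases Theorem 4.1 gives linear speedup with polylogarithmic communication per agent. By (b), a class of small eluder dimension can be expensive to communicate only if it is nonconvex.

## 5 Conclusion

The speedup that $b$ bits per agent can buy is determined by how much variance $b$ principal components of the function class explain. Sample efficiency does not imply communication efficiency, and for some small neural classes it is essentially optimal to share raw transitions.

The characterization has limits. It does not determine the polynomial factors in $d$, $H$ and $\log|\mathcal F|$. The upper bound assumes random initial states, whereas [9] allows arbitrary ones in the linear case. Coop-PCA also enumerates the class, so it is not computationally efficient for large classes. It remains open whether perturbed-history or Langevin methods attain the same trade-off.

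## A Related Work

**Cooperative Multi-Agent Reinforcement Learning.** The guarantees in [7, 9, 13, 14] concern exactly or approximately linear MDPs. The closest result is [13], which compresses data into linear sufficient statistics. Theorem 4.5 shows that no comparably short summary exists for general classes.

**General Function Approximation.** Optimistic value iteration with width bonuses is from [20], and our posting rule is a form of the sensitivity sampling used in [11, 20]. Replaying a mixture of past policies follows the policy-cover approach of [1]. That parities have small eluder dimension was observed in [12].

**Estimation under Communication Constraints.** Sharp bounds are known for particular models, including Gaussian means, sparse means and smoothness classes [5, 21, 22]. Step 5 of Lemma D.1 is the direct-sum argument for finding one biased coordinate [5, 16]. Simulating one Gaussian model from another by a linear map and added noise appears in [5, 21]. Dagan and Shamir [6] prove lower bounds for nearly uncorrelated alternatives, and [3] bounds the Fisher information of quantized samples geometrically.

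The number $1/\psi(1)$ is a relative of the statistical query dimension [4, 8, 18]. Steinhardt, Valiant and Wager [17] connect statistical queries to learning with few bits per sample. Here each agent may compress $K$ samples jointly, and the answer depends on the whole profile $\psi(b)$. To our knowledge, this characterization and the peeling procedure that attains it are new.

## B Proof of the Regret Bound for Coop-PCA

### B.1 Supporting Lemmas

**Lemma B.1 (Potential).** Consider a class with at most $|\mathcal F||\mathcal X|$ members and generalized eluder dimension at most $d$. For any distributions $\rho_1,\dots,\rho_n$ with $n\le T$,
$$\sum_{i=1}^n\int\sigma_{\rho_1+\dots+\rho_{i-1}}\,d\rho_i\le5d\iota.$$
Consequently $\int\sigma_{n\mu}\,d\mu\le5d\iota/n$ for every distribution $\mu$. A subset of $\mu$-diameter at most $\Delta$ has pointwise width $F$ with $\int F^2d\mu\le5d\iota(\Delta^2+1/n)$.

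In the next four lemmas, a batch consists of $n\le T$ independent samples with $x\sim\mu$ and $\mathbb E[y\mid x]=f^*(x)$, where $f^*$ belongs to the current set $\mathcal V$.

**Lemma B.2 (Least squares).** Keep each sample with probability $q'(x)$, and let $d\mu'=q'd\mu$. W.h.p., least-squares elimination on the kept samples retains $f^*$, and any two survivors satisfy $\|f-g\|^2_{\mu'}\le16\iota/n$.

In Lemmas B.3 and B.4, $\mathcal V$ has $\mu$-diameter at most $\Delta$, with $\Delta^2\ge\beta/n$.

**Lemma B.3 (Dense sets of pairs).** Suppose that at least a quarter of the pairs in $\Omega$ have $\|z_\omega\|^2_{\mu_0}\ge\Delta^2/200$. For $W\subseteq\Omega$, let $S_W=\mathbb E_\omega[1_W\,z_\omega\otimes z_\omega]$ on $L^2(\mu_0)$. If $W$ has probability at least $63/64$, then $\Lambda_b(S_W)\ge8b\lambda$.

**Lemma B.4 (Split).** Suppose that at least half of the pairs in $P\times R$ have $\|z_\omega\|_\mu^2\ge\Delta^2/100$. W.h.p., Split retains $f^*$ and multiplies $|P||R|$ by at most $127/128$.

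**Lemma B.5 (Regression).** On the high-probability events of its steps, the subsampling or principal-component strategy returns a set that contains $f^*$ and has squared $\mu$-diameter at most $\beta/n$. It uses at most $C\iota^4$ batches and $Cd\iota^3Mb$ bits per batch.

### B.2 Regret Analysis

*Proof of Theorem 4.1.* First consider the two strategies that communicate.

The function $V_{h+1}$ is fixed before the batches for step $h$ are drawn. By Assumption 2.1, each label can be coupled with a label of mean exactly $f^*(x)$ so that the two differ with probability at most $T^{-2}$. There are at most $T$ labels and $CT$ high-probability events. All failures together therefore have probability $O(1/T)$ and contribute $O(1)$ regret. Assume that none occurs.

**Optimism.** By Lemma B.5,
$$-T^{-2}\le Q_h-r_h-\mathbb P_hV_{h+1}\le w_h+T^{-2}.$$
Let $\epsilon_t=\mathbb E_{\pi_t}\sum_hw_h(s_h,a_h)$. Backward induction gives $V_1\ge V_1^*-H/T^2$, and telescoping along $\pi_t$ shows that its suboptimality is at most $\epsilon_t+2H/T^2$. The second term contributes at most $2H/T$ overall.

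**Epoch lengths.** By Hoeffding's inequality, w.h.p. the posted total in a trial of length $n'$ is within $H\sqrt{\beta n'}$ of $n'\epsilon_t$. A completed epoch therefore has
$$n_t\epsilon_t^2\ge9H^2\beta.\tag{2}$$
A trial that does not end the epoch has $n'\epsilon_t\le5H\sqrt{\beta T}$, and the next trial is twice as long. So every trial, including one cut short at the end, satisfies
$$n'\epsilon_t\le\Gamma:=10H\sqrt{\beta T}+HM.\tag{3}$$

**Number of epochs.** Let $\rho_{t,h}$ be the law of $(s_h,a_h)$ under $\pi_t$, and let $\mu_{t,h}=\sum_{i<t}n_i\rho_{i,h}$. Lemma B.5 gives $w_h^2\le(\beta+1)\sigma_{\mu_{t,h}}$. By (2) and Jensen's inequality, each completed epoch has a step $h$ with
$$\xi:=\int\sigma_{\mu_{t,h}}\,d\rho_{t,h}\ge1/n_t.$$
For every difference $z$ of two members of $\mathcal F_h$ and every integer $0\le l<1/\xi$,
$$\|z\|^2_{\mu_{t,h}+l\rho_{t,h}}+1\le(1+l\xi)\big(\|z\|^2_{\mu_{t,h}}+1\big)\le2\big(\|z\|^2_{\mu_{t,h}}+1\big).$$
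Apply Lemma B.1 to the sequence that lists each $\rho_{t,h}$ exactly $n_t$ times. Its length is at most $T$, since these trials were actually run. The first $\lceil1/\xi\rceil\le n_t$ entries from epoch $t$ contribute at least $\xi/2$ each, and hence at least $1/2$ together. So the number of epochs is at most $E=10dH\iota+1$.

**Totals.** There are at most $CEH\iota^4$ batches. By (3), each has expected regret at most $\sum_in_i\epsilon_i\le E\Gamma$. There are at most $E\iota$ trials, each with regret at most $\Gamma$ and at most $M\iota$ bits. Thus the regret is at most $CE^2H\iota^4\Gamma$, and the number of bits is at most $CEH\iota^4\cdot d\iota^3Mb$. These give the stated bounds.

Without communication, the same argument for one agent and $K$ episodes gives regret $Cd^2H^4\iota^7\sqrt K$ per agent. In that case $M\sqrt K\le C\sqrt{MK/\Psi}$. ∎

## C Proof of Supporting Lemmas in Appendix B

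### C.1 Proof of Lemma B.1

Draw $x_i\sim\rho_i$ independently. Put $\mu_i=\sum_{l<i}\rho_l$ and $\hat\mu_i=\sum_{l<i}\delta_{x_l}$. By the scalar case of Lemma F.1, with positive probability we have both
$$\|z\|^2_{\hat\mu_i}\le2\|z\|^2_{\mu_i}+\iota\ \text{ for all }i\text{ and all differences }z,\qquad\sum_i\int\sigma_{\mu_i}d\rho_i\le2\sum_i\sigma_{\mu_i}(x_i)+\iota.$$
The first inequality gives $\sigma_{\mu_i}\le2\iota\sigma_{\hat\mu_i}$, so $\sum_i\sigma_{\mu_i}(x_i)\le2d\iota$. This proves the first claim.

For the second, take $\rho_i=\mu$ and note that $\sigma$ decreases as the measure grows. The third follows from $F^2\le(n\Delta^2+1)\sigma_{n\mu}$. ∎

### C.2 Proof of Lemma B.2

Let $L$ be the total loss and $m_f=n\|f-f^*\|^2_{\mu'}$. Then $L(f)-L(f^*)$ is a sum of independent terms bounded by one. Its mean is $m_f$ and its variance is at most $4m_f$. By Bernstein's inequality, w.h.p. $L(f)-L(f^*)\ge m_f/2-\iota$ for all $f$. So $f^*$ survives, and every survivor has $m_f\le4\iota$. The triangle inequality finishes the proof. ∎

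### C.3 Proof of Lemma B.3

View $W$ as a bipartite graph between $P$ and $R$. Let $P'$ and $R'$ be the vertices adjacent to at least $3/4$ of the opposite side. Each omits at most $1/16$ of its side. So $W'=P'\times R'$ has probability at least $7/8$, and $\operatorname{tr}S_{W'}\ge\frac18\cdot\frac{\Delta^2}{200}$.

Fix $(f,g)\in W'$ and draw $(f',g')$ uniformly from $\Omega$. With probability at least $\frac9{16}-\frac1{64}\ge\frac12$, the pairs $(f,g')$, $(f',g')$ and $(f',g)$ all lie in $W$. Moreover,
$$f-g=(f-g')-(f'-g')+(f'-g).$$
The tensor square of a sum of three vectors is at most three times the sum of their tensor squares. Averaging over $(f',g')$ and then over $(f,g)$ gives $\frac12S_{W'}\preceq9S_W$. Hence $S'=S_{W'}/\Pr(W')$ satisfies $S'\preceq21S_W$ and $\operatorname{tr}S'\ge\Delta^2/1600$.

Let $C_P$ and $C_R$ be the covariances of the uniform distributions on $P'$ and $R'$, and let $\delta$ be the difference of their means. Let $\nu$ be their equal mixture. Then
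$$S'=C_P+C_R+\delta\otimes\delta,\qquad\operatorname{Cov}_{\mu_0,\nu}=\tfrac12C_P+\tfrac12C_R+\tfrac14\delta\otimes\delta.$$
Thus $2\operatorname{Cov}_{\mu_0,\nu}\preceq S'\preceq4\operatorname{Cov}_{\mu_0,\nu}$. By (1) and $\psi\Delta^2\ge C_1\iota/T$,
$$\Lambda_b(S')\ge\tfrac12\psi\operatorname{tr}S'-2/T\ge\psi\Delta^2/4000.$$
Therefore $\Lambda_b(S_W)\ge\psi\Delta^2/84000\ge8b\lambda$. ∎

### C.4 Proof of Lemma B.4

**Accuracy of a sketch.** For a difference $z$ of members of $\mathcal V$, the quantity $\|z\|^2_{\tilde\mu}$ has mean $\|z\|^2_\mu\le\Delta^2$. It is a sum of independent terms bounded by $\max\{1,\tau\}/n\le\Delta^2/\iota$. By Lemma F.1, w.h.p.
$$\big|\|z\|^2_{\tilde\mu}-\|z\|^2_\mu\big|\le\Delta^2/256\quad\text{for all such }z.\tag{4}$$

Let $G=\int\Phi\otimes\Phi\,d\mu_0$. Since $\|\Phi(x)\|\le F(x)$, the summands of $\tilde G$ have norm at most $\tau/n=\lambda/\iota$. Apply Lemma F.1 with $\varepsilon=1/3072$, and write $A=\tilde G+\lambda I$. W.h.p., for all $e,e'\in L^2(\Omega)$,
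$$\tilde G\succeq(1-\varepsilon)G-\varepsilon\lambda I,\qquad G+\lambda I\preceq2A,\qquad|\langle e,(G-\tilde G)e'\rangle|\le2\varepsilon\|e\|_A\|e'\|_A.\tag{5}$$

**Norms of the test functions.** The operator $1_{W_j}\tilde G1_{W_j}$ has kernel $\langle z_\omega,z_{\omega'}\rangle_{\tilde\mu_0}$ on $W_j\times W_j$. Its spectral expansion and (4) give $\gamma_j(\omega)\le\|z_\omega\|^2_{\tilde\mu_0}\le2\Delta^2$. The functions $e_{ji}$ and $\gamma_j$ vanish outside $W_j$. By the definition of $W_j$,
$$\sum_j\gamma_j(\omega)\le3\Delta^2\quad\text{for every }\omega.\tag{6}$$
Put $e=\sum_ie_{ji}(\omega)e_{ji}$. Since $a_{ji}\ge\lambda$, we have $\|u_{\omega j}\|^2_\mu=\langle e,Ge\rangle\le2\|e\|_A^2\le4\gamma_j(\omega)$. Thus
$$\sum_j\|u_{\omega j}\|^2_\mu\le12\Delta^2.\tag{7}$$

**Signals of the test functions.** Direct substitution gives
$$\langle u_{\omega j},z_\omega\rangle_\mu=\sum_ie_{ji}(\omega)(Ge_{ji})(\omega),\qquad\gamma_j(\omega)=\sum_ie_{ji}(\omega)(\tilde Ge_{ji})(\omega).$$
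Fix $j$, and let $\varsigma(\omega)\in\{\pm1\}$ be the sign of the difference. The families $(e_{ji})_i$ and $(\varsigma e_{ji})_i$ are orthonormal, have the same size, and are supported on $W_j$. By Ky Fan's principle, the squared $A$-norms in either family sum to at most $\sum_i(a_{ji}+\lambda)\le2\sum_ia_{ji}$. By (5) and Cauchy–Schwarz,
$$\mathbb E_\omega\big|\langle u_{\omega j},z_\omega\rangle_\mu-\gamma_j(\omega)\big|=\sum_i\langle\varsigma e_{ji},(G-\tilde G)e_{ji}\rangle\le4\varepsilon\sum_ia_{ji}=4\varepsilon\,\mathbb E_\omega\gamma_j.$$
Sum over $j$, use (6), and apply Markov's inequality. All but a fraction $24\varepsilon=1/128$ of the pairs satisfy
$$\sum_j\langle u_{\omega j},z_\omega\rangle_\mu\ge\sum_j\gamma_j(\omega)-\Delta^2/2.\tag{8}$$

**Accuracy of the tests.** Condition on steps 1 and 2. Before rounding, the statistic in step 3 is unbiased for
$$\theta(\omega,f)=\sum_j\langle u_{\omega j},f^*-f\rangle_\mu.$$
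Each group holds at least $n/(2J)$ samples. By (7), the first term of the statistic has variance at most $24J\Delta^2/n\le C\Delta^4/\iota$. On light inputs with $q>0$ we have $(f-f_0)^2/q\le\tau$. So the second term has variance at most
$$\frac\tau n\Big\|\sum_ju_{\omega j}\Big\|^2_\mu\le\frac\lambda\iota\cdot12J\Delta^2\le\frac{24\Delta^4}\iota.$$
By Chebyshev's inequality, the error is at most $\Delta^2/32$ with probability at least $3/4$.

The posted means lie in $[-1,1]$, and $\sum_{j,i}|e_{ji}(\omega)|\le Jb|\mathcal F|\le T|\mathcal F|$. Rounding to $\iota$ bits therefore adds at most $\Delta^2/32$. W.h.p., all medians satisfy $|\hat\theta-\theta|\le\Delta^2/16$.

Since $\theta(\omega,f^*)=0$, this test retains $f^*$. So does step 1, by Lemma B.2. Every survivor has $|\theta(\omega,\cdot)|\le3\Delta^2/16$. If both members of $\omega=(f,g)$ survive, then
$$\sum_j\langle u_{\omega j},z_\omega\rangle_\mu=\theta(\omega,g)-\theta(\omega,f)\le3\Delta^2/8.\tag{9}$$

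**Progress.** Suppose first that at least a quarter of the pairs have squared norm at least $\Delta^2/200$ on heavy inputs. Since $\Delta^2/200>16\iota/n$, Lemma B.2 shows that each of these pairs loses a member.

Otherwise the hypothesis of Lemma B.3 holds. Suppose that $\Pr(W_{J+1})\ge63/64$, so that the same is true of every $W_j$. The operators $1_WG1_W$ and $S_W$ have the same nonzero eigenvalues. By (5) and Lemma B.3,
$$\mathbb E_\omega\gamma_j=\sum_ia_{ji}\ge(1-\varepsilon)\Lambda_b(S_{W_j})-2b\lambda\ge4b\lambda.$$
Summing over $j$ gives at least $4Jb\lambda\ge4\Delta^2$, which contradicts (6). So more than $1/64$ of the pairs have $\sum_j\gamma_j\ge\Delta^2$. By (8), at least $1/128$ of all pairs violate (9), and each of them loses a member. ∎

### C.5 Proof of Lemma B.5

For subsampling, apply Lemma B.2 with $q'=\Psi$. The expected number of posted samples is at most $Mb$, and w.h.p. the actual number is at most $2Mb+\iota$.

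For Algorithm 2, we show by induction that $f^*\in\mathcal V$ and that $\mathcal V$ has $\mu$-diameter at most $\Delta$. By (4), far pairs have squared $\mu$-distance at least $\Delta^2/64-\Delta^2/256\ge\Delta^2/100$. At least half of the pairs in step 2 are far. All pairs in step 3 are far, by the triangle inequality. So Lemma B.4 applies to every call.

If $R$ becomes empty, the $\tilde\mu$-diameter of $\mathcal V$ is at most $\Delta/2$. By (4), its $\mu$-diameter is at most $3\Delta/4$, which completes the induction. If instead $P$ becomes empty, $|\mathcal V|$ has at least halved.

Within one scale, step 2 therefore makes $O(\iota)$ calls in total. Step 3 is entered $O(\iota)$ times and makes $O(\iota)$ calls each time. There are $O(\iota)$ scales, and each call uses $\iota+1$ batches. This gives $O(\iota^4)$ batches.

By Lemma B.1, the expected number of samples in a sketch is at most
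$$\frac n\tau\int F^2d\mu\le\frac\iota\lambda\cdot10d\iota\Delta^2\le\frac{Cd\iota^2b}\psi\le Cd\iota^2Mb.$$
By Lemma F.1, w.h.p. the actual number has the same order. A sample takes at most $\iota$ bits, and the posted means take at most $Mb\iota$ bits. ∎

## D Proof of the Lower Bound

### D.1 Supporting Lemmas

Let $\mu$ be a distribution on $\mathcal Z$, and let $z:\mathcal Z\to[-1,1]$. Define the MDP $\mathcal M_z$ as follows. The initial state is $x\sim\mu$. Action 1 leads to a good state with probability $\frac12+\epsilon z(x)$, and action 2 does so with probability $\frac12$. Otherwise the process enters a bad state. Both states are absorbing. The reward is $1/H$ in the good state at steps $h\ge2$, and zero elsewhere.

**Lemma D.1 (Flat priors are hard).** Let $z$ be a random function with at most $|\mathcal G|$ possible values. Suppose that $\mathbb Ez(x)=0$ for all $x$, and that $\mathbb E_{z,x\sim\mu}|z(x)|\ge\zeta\ge(T\iota)^{-3}$. Let $\varphi\le1$ satisfy
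$$\varphi\ge\Lambda_b(\mathbb E\,z\otimes z),\qquad\varphi\ge\min\{1,\max\{b/K,1/M\}\},$$
where the operator acts on $L^2(\mu)$. Set $\epsilon=c\zeta/(\iota^2\sqrt{T\varphi})$ for a small constant $c$. Then every algorithm that posts at most $Mb$ bits has regret at least $T\epsilon\zeta/8$ on $\mathcal M_z$, on average over $z$.

*Proof.* **Step 1: a static protocol.** Draw in advance all initial states, all outcomes of action 2 and all coins of the algorithm, and make them public. Give agent $m$ privately the vector $y_m\in\{0,1\}^K$ of its outcomes under action 1.

The algorithm is now a deterministic protocol. Its transcript $\Pi$, including senders and times, takes at most $(2HT+1)^{Mb}$ values, so its entropy is at most $\iota Mb$. The private inputs that produce a given transcript form a product set across agents. Agent $m$'s actions are functions of the public variables, $\Pi$ and $y_m$.

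Call the experiment in which all $y_m$ are fair coins the *null*. We show that the law of agent $m$'s actions, given $z$ and the initial states, is within total variation $\zeta/4$ of its null law on average.

**Step 2: Gaussian observations.** Let $z_m\in\mathbb R^K$ list the values of $z$ at agent $m$'s initial states. Put $L=\sqrt\iota$ and $a=2L\epsilon\le1$, and let $[\cdot]$ denote clipping to $[-L,L]$. Given $Y_m\sim\mathcal N(az_m,I)$, draw bits with means $\frac12+[Y_{m,k}]/(2L)$.

Clipping changes each mean by at most $Ce^{-c\iota}$. So these bits simulate all the $y_m$ up to total variation $(T\iota)^{-4}$. If $Y_m\sim\mathcal N(0,I)$, they are exactly fair coins.

**Step 3: removing the principal components.** Let $C_m=\mathbb E_z[z_mz_m^\top]$. View each $z(x)$ as a vector of norm at most one in $L^2$ of the prior. Then $C_m$ has the same nonzero spectrum as a sum of $K$ independent rank-one operators. The mean of each has the same nonzero spectrum as $\mathbb E\,z\otimes z$. By Lemma F.1, w.h.p. for all $m$,
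$$\Lambda_b(C_m)\le\min\{K,\ 2K\varphi+\iota b\}\le2\iota K\varphi.$$
Write $z_m=z_m'+z_m''$, where $z'_m$ is the projection onto the top $b$ eigenvectors of $C_m$. Replacing every mean $az_m$ by $az''_m$ costs relative entropy $\frac{a^2}2\sum_m\|z'_m\|^2$. Its average over $z$ is at most $a^2\iota T\varphi$. The remainder satisfies $\|z''_m\|^2\le K$, and its covariance has norm at most $2\iota K\varphi/b$.

**Step 4: reduction to one biased coordinate.** Let $N=\lceil b/\varphi\rceil\le2b/\varphi$. Draw $z^1,\dots,z^N$ independently from the prior, and let $z=z^j$ for a uniform index $j$. Let $A_m$ be the $K\times N$ matrix with columns $(z^i_m)''$. By Lemma F.1, w.h.p. for all $m$,
$$\|A_m\|^2\le2N\cdot2\iota K\varphi/b+\iota K\le9\iota K.$$
So $B_m=A_m/(3\sqrt{\iota K})$ is a contraction. Let $\delta=3a\sqrt{\iota K}$, and let $\mathbf e_j$ be the $j$th basis vector. If $Z_m\sim\mathcal N(\delta\mathbf e_j,I_N)$ and $Z'_m\sim\mathcal N(0,I_K)$ are independent, then
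$$B_mZ_m+(I-B_mB_m^\top)^{1/2}Z'_m\sim\mathcal N\big(a(z^j_m)'',I\big).$$
This map does not depend on $j$, and $Z_m\sim\mathcal N(0,I_N)$ yields the null. Make $z^1,\dots,z^N$, the $Z'_m$ and the coins of Step 2 public, and condition on all public variables. The only private input of agent $m$ is now $Z_m$.

**Step 5: the information bound.** Let $\ell(u)\propto\exp(\delta[u])$ be a probability density with respect to $\mathcal N(0,1)$. It satisfies $|\ell-1|\le\eta:=C\delta L\le\frac12$. Replacing the law $\mathcal N(\delta,1)$ of every $Z_{m,j}$ by this law costs total variation at most $(T\iota)^{-4}$.

Let $\mathsf P_j$ be the resulting law of $(\Pi,Z_m)$, and let $\mathsf P_0$ be its null law. By the product structure in Step 1, the inputs are independent under the null given $\Pi$. Hence
$$\frac{d\mathsf P_j}{d\mathsf P_0}=\ell(Z_{m,j})\prod_{m'\ne m}r_{m'j},\qquad r_{m'j}=\mathbb E_0[\ell(Z_{m',j})\mid\Pi].$$
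Each factor has null mean one and is at least $\frac12$. For $r\ge\frac12$ we have $-\log r\le1-r+(1-r)^2$. Pinsker's inequality gives $\mathbb E_0(r_{m'j}-1)^2\le2\eta^2I_0(Z_{m',j};\Pi)$. Therefore
$$\mathrm{KL}(\mathsf P_0\|\mathsf P_j)\le\eta^2+2\eta^2\sum_{m'}I_0(Z_{m',j};\Pi).$$
All coordinates are independent under the null, so these informations, summed over $m'$ and $j$, are at most the entropy of $\Pi$. Using $M\varphi\ge1$ and $\eta^2\le C\iota^3\epsilon^2K$, we get
$$\frac1N\sum_j\mathrm{KL}(\mathsf P_0\|\mathsf P_j)\le\eta^2\Big(1+\frac{2\iota Mb}N\Big)\le3\eta^2\iota M\varphi\le C\iota^4\epsilon^2T\varphi.$$
By Pinsker's and Jensen's inequalities, Steps 2–5 together cost average total variation at most $C\iota^2\epsilon\sqrt{T\varphi}+4(T\iota)^{-4}\le\zeta/4$.

**Step 6: regret.** At state $x$, action 1 loses $\epsilon\max\{-z(x),0\}$ in success probability, and action 2 loses $\epsilon\max\{z(x),0\}$. Since $\mathbb Ez(x)=0$, both losses have prior mean $\frac\epsilon2\mathbb E|z(x)|$.

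Under the null, actions are independent of $z$, so the mean loss in each episode is at least $\epsilon\zeta/2$. Losses lie in $[0,\epsilon]$, so the true mean loss is at least $\epsilon\zeta/4$. A success is worth $(H-1)/H\ge\frac12$. Summing over the $T$ episodes proves the lemma. ∎

**Lemma D.2 (Flattening).** Suppose that $\psi=\psi_{\mathcal G}(b)<1/(32\iota)$. Then there are distributions $\mu,\nu$ and a number $\epsilon_0$ with $\epsilon_0^2\ge1/(64\psi T)$ such that $z=(g-\mathbb E_\nu g)/\epsilon_0$ satisfies, on the supports of $\mu$ and $\nu$,
$$|z|\le1,\qquad\mathbb Ez(x)^2\ge\frac1{1600d\iota^2},\qquad\Lambda_b(\mathbb E\,z\otimes z)\le64\iota^2\psi.$$

*Proof.* Choose $\mu',\nu'$ whose covariance has trace $D^2$ and satisfies $\Lambda_b+1/T\le2\psi D^2$. Then $D^2\ge1/(2\psi T)$. Let $\bar g=\mathbb E_{\nu'}g$.

Functions with $\|g-\bar g\|^2_{\mu'}\le D^2/2$ contribute at most half of the trace. The others fall into at most $\iota$ dyadic ranges $\Delta/2<\|g-\bar g\|_{\mu'}\le\Delta$, each with $\Delta^2\ge D^2/2$. One range has probability $p_1$ with $p_1\Delta^2\ge D^2/(2\iota)$. Let $\nu$ be $\nu'$ conditioned on that range.

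The operator $\mathbb E_\nu(g-\bar g)^{\otimes2}$ has trace at least $\Delta^2/4$. Its top $b$ eigenvalues sum to at most $2\psi D^2/p_1\le4\iota\psi\Delta^2\le\Delta^2/8$. Centering subtracts a rank-one operator dominated by it. Hence
$$\operatorname{tr}\operatorname{Cov}_{\mu',\nu}\ge\Delta^2/8,\qquad\Lambda_b(\operatorname{Cov}_{\mu',\nu})\le4\iota\psi\Delta^2.$$

The support of $\nu$ has diameter at most $2\Delta$, and $\Delta^2\ge1/T$. By Lemma B.1, its width $F$ satisfies $\int F^2d\mu'\le25d\iota\Delta^2$. Inputs with $F\le\Delta/4$ contribute at most $\Delta^2/16$ to the trace. So some dyadic set $\{\epsilon_0/2<F\le\epsilon_0\}$ with $\epsilon_0\ge\Delta/4$ contributes at least $\Delta^2/(16\iota)$. Its mass $p_2$ satisfies
$$\Delta^2/(16\iota)\le p_2\epsilon_0^2\le100d\iota\Delta^2.$$
Let $\mu$ be $\mu'$ conditioned on this set. Then $|z|\le1$ and $\epsilon_0^2\ge D^2/32\ge1/(64\psi T)$. Finally,
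$$\mathbb Ez(x)^2\ge\frac{\Delta^2}{16\iota p_2\epsilon_0^2}\ge\frac1{1600d\iota^2},\qquad\Lambda_b(\mathbb E\,z\otimes z)\le\frac{4\iota\psi\Delta^2}{p_2\epsilon_0^2}\le64\iota^2\psi.\qquad∎$$

### D.2 Regret Analysis

*Proof of Theorem 4.2.* Put $\zeta=1/(1600d\iota^2)$ and $\varphi=\min\{1,64\iota^2\Psi\}$. Since $d\le T$, we have $\zeta\ge(T\iota)^{-3}$.

If $\psi<1/(32\iota)$, take $\mu$, $z$ and $\epsilon_0$ from Lemma D.2, and note that $|z|\ge z^2$. Otherwise $\varphi=1$. In that case let $\mu$ be a point mass at an input where two members differ by $2\epsilon_0\ge\frac12$, and let $\nu$ be uniform on these two members. Then $z=\pm1$.

In both cases, set $z=0$ outside the support of $\mu$. Lemma D.1 applies, and its $\epsilon$ is at most $\epsilon_0$ because $\varphi\ge\psi$. The first-step action values of the MDPs $\mathcal M_z$ therefore belong to a copy of $\mathcal G$ with scale $\frac{H-1}H\cdot\frac\epsilon{\epsilon_0}$. Taking $c$ small makes $\epsilon/\epsilon_0\le\frac12$, so the whole copy has values in $[0,1]$. At later steps the action values are known and form copies with $\alpha=0$. Thus Assumption 2.1 holds. The regret is at least
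$$\frac{T\epsilon\zeta}8\ge\frac{c\,\zeta^2}{\iota^2}\sqrt{T/\varphi}\ge\frac{c}{d^2\iota^7}\sqrt{T/\Psi}.\qquad∎$$

## E Proofs for Specific Classes

*Proof of Theorem 4.5.* We bound $d$ for the larger class of all functions $(x,a)\mapsto u(a,\theta\cdot x\bmod2)$, where $u$ is any table with values in $[0,1]$. On initial states, this class contains the backup of every $[0,1]$-valued function.

Lift $(x,a)$ to $\mathbf e_a\otimes(1,x)\otimes(1,x)\in\mathbb F_2^{2(p+1)^2}$. Given a sequence of points, put each into the first bin whose span does not contain its lift. A bin holds at most $2(p+1)^2$ points.

Suppose that $(x,a)$ goes into bin $j$, and let $z$ be a difference of functions with parameters $\theta,\theta'$. Consider the points that agree with $(x,a)$ in the action and in both parities. Their indicator is an $\mathbb F_2$-linear function of the lift, and it equals one at $(x,a)$. So each of the first $j-1$ bins already holds such a point, and $z$ takes the value $z(x,a)$ there. The contribution of $(x,a)$ to $d$ is therefore at most $1/j$. Summing gives $d\le2(p+1)^2(1+\ln T)$.

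For uniform $\theta$, the signs $z(x)=(-1)^{\theta\cdot x}$ at nonzero $x$ have mean zero and are pairwise uncorrelated. Hence $\mathbb E\,z\otimes z=I/(2^p-1)$, and $2^p-1\ge K$. Apply Lemma D.1 with $\zeta=1$ and $\varphi=\min\{1,\max\{b/K,1/M\}\}$. Since $\iota=O(\log T)$, this gives the lower bound.

The analysis of the first two strategies does not use $\psi$, so it holds with $\varphi$ in place of $\Psi$. Rescaling $b$ as in Corollary 4.3 gives the upper bound. ∎

*Proof of Proposition 4.7.* (a) Let $z=g-g'$ and $l=\phi^\top(w-w')$. Pointwise, $z$ equals $l$ times a number in $[\kappa_1,\kappa_2]$. So
$$\langle z,l\rangle_\mu\ge\kappa_1\|l\|^2_\mu\ge(\kappa_1/\kappa_2)\|z\|_\mu\|l\|_\mu.$$
The projection onto the span of the $p$ features therefore keeps at least a fraction $(\kappa_1/\kappa_2)^2$ of $\|z\|^2_\mu$. The claim follows from $\operatorname{Cov}_{\mu,\nu}=\frac12\mathbb E(g-g')^{\otimes2}$ for independent $g,g'\sim\nu$.

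(b) Let $\psi=\psi_{\mathcal G}(1)$. We may assume that $\psi<1/(32\iota)$, and we apply Lemma D.2 with $b=1$. For each $x$ in the support of $\mu$, the function $g_x=\mathbb E_\nu[(1+z(x))g]$ lies in the convex hull, as does $\bar g=\mathbb E_\nu g$. With $v(x)=\mathbb E_\nu z(x)^2$,
$$(g_x-\bar g)(x)=\epsilon_0v(x),\qquad\|g_x-\bar g\|_\mu^2\le\epsilon_0^2\,\Lambda_1(\mathbb E\,z\otimes z)\le64\iota^2\psi\epsilon_0^2.$$
For the class formed by $\bar g$ and the $g_x$, it follows that $\sigma_{T\mu}(x)\ge v(x)^2/(128\iota^2\psi T)$. Lemma B.1 and Jensen's inequality give
$$5\bar d\iota\ge T\int\sigma_{T\mu}\,d\mu\ge\frac1{128\iota^2\psi\,(1600\bar d\iota^2)^2}.$$
Rearranging proves the claim. ∎

## F Auxiliary Lemmas

**Lemma F.1 (Matrix Bernstein inequality, relative form).** Let $X_1,\dots,X_n$ be independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le U$, and let $G=\sum_i\mathbb EX_i$. For $\lambda>0$ and $\varepsilon\in(0,1]$, with probability at least $1-2N\exp(-\varepsilon^2\lambda/(3U))$,
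$$\Big\|(G+\lambda I)^{-1/2}\Big(\sum_iX_i-G\Big)(G+\lambda I)^{-1/2}\Big\|\le\varepsilon.$$

*Proof.* The matrix Bernstein inequality [19] concerns independent centered symmetric matrices of norm at most $U'$ whose second moments sum to a matrix of norm at most $v$. It states that their sum has norm more than $\varepsilon$ with probability at most $2N\exp\big(-\frac{\varepsilon^2/2}{v+U'\varepsilon/3}\big)$. After conjugating by $(G+\lambda I)^{-1/2}$ and centering, we may take $U'=v=U/\lambda$. ∎
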